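# Winning Strategies for Parity Games from the Winning Region of One Larger Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that only reports the winning regions of parity games can be made to produce winning strategies by deleting edges and asking again, or by adding a counter to the game. On games with $n$ nodes, both methods lose a factor of at least order $n$. We show that this factor can be replaced by the number of priorities, up to logarithms. From a game with $n$ nodes, $m$ edges and $d$ priorities, a randomised construction produces one parity game of size $O(d(m\log n+n\log^5 n))$ with $O(n\log^2 n)$ priorities. With probability at least $1-1/n$, its winning region lists positional winning strategies for both players of the original game. For polylogarithmic $d$, computing strategies therefore reduces in near-linear time to a single computation of a winning region, in a game with many priorities. The proof uses these additional priorities to implement a timed form of negation. This lets the winning region record in binary the order in which a fixpoint iteration discovers the nodes. In contrast, $\mu$-calculus formulas that define strategies on the original game need size $\Omega(n)$, even for two priorities.

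## 1 Introduction

Solving a parity game can mean two things. One may ask for the *winning regions*, which say who wins from each node, or for *winning strategies*, which say how. The regions answer a model checking question. The strategies provide the counterexample or the controller.

Bruse, Falk and Lange [2] drew attention to the gap between the two. They solve a game by evaluating the Walukiewicz formula [18] with fixpoint iteration. This yields the regions, but their extraction of positional strategies goes through an exponentially long record of timestamped decisions. They ask why model checking does not provide positional strategies, and whether the cause lies in the use of a fixed formula, in fixpoint iteration, or elsewhere.

Fixpoint iteration itself can be repaired. Hofmann and Rueß [11], van Dijk and Rubbens [4], and Lapauw, Bruynooghe and Denecker [13] give variants that maintain strategies as they run. These methods rely on seeing the intermediate steps. The final result alone says little: Gazda and Willemse [9] show that finding strategies when the regions are known is as hard as solving games, up to polynomial-time reductions. Dorfman and Zwick [5] prove a corresponding result for mean-payoff games.

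A solver that only returns regions must therefore be asked about other games. The folklore method, recalled in [2], deletes edges and tests whether the winner changes. It uses at least linearly many runs in the worst case. Alternatively, the stages of a fixpoint iteration can be made visible by a product with a counter, or by working on pairs of nodes as in Moschovakis's stage comparison theorem [14]. This multiplies the size of the game by $n$. Such factors matter more now that polynomial bounds for parity games and nested fixpoints have been announced [20, 21].

In this paper we give a randomised reduction that makes one call to the solver and enlarges the game only by a factor of $d\cdot\mathrm{polylog}(n)$, where $d$ is the number of priorities of the input (Theorem 10). The solver must accept games with any number of priorities, since the new game has $O(n\log^2 n)$ of them.

The idea is to let every node find its own stage by binary search. Each step of such a search needs the results of the searches at other nodes, and it needs negative as well as positive information about them. The resulting definition is circular and not monotone. We show that a parity condition can still select its intended solution, provided that every negation carries a suitable timestamp. A node cannot afford a private negation for every timestamp, so the nodes share them through a routing network.

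Section 2 fixes notation. Section 3 introduces timed negation and translates it into parity games. Section 4 uses it to compute the order of the stages of one least fixpoint. Section 5 turns these orders into strategies. Section 6 shows that no formula of sublinear size defines strategies on the original game, and discusses the limits of the reduction.

The first cause suggested in [2] is thus a real one: a fixed formula, evaluated on the given game, cannot provide strategies. The fact that a solver returns nothing but a set of nodes is a much smaller obstacle, at least when the given game has few priorities.

## 2 Preliminaries

### 2.1 Parity Games

A *parity game* $\mathcal G=(V,V_{\mathsf{Even}},V_{\mathsf{Odd}},E,\Omega)$ consists of a finite directed graph without dead ends, a partition of its nodes between the players Even and Odd, and priorities $\Omega\colon V\to\mathbb N$. The owner of the current node chooses the next one. Even wins a play if the greatest priority seen infinitely often is even. A strategy is *positional* if its choice depends only on the current node. The *winning region* $W_{\mathcal P}$ of a player $\mathcal P$ is the set of nodes from which $\mathcal P$ has a winning strategy.

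**Proposition 1** ([6, 19]). *The regions $W_{\mathsf{Even}}$ and $W_{\mathsf{Odd}}$ partition $V$. Each player has one positional strategy that wins from all nodes of that player's region.*

The *size* of a game is its number of nodes plus its number of edges. For input games we write $n=|V|$ and $m=|E|$. We assume that $n\ge2$ and that the priorities lie in $\{0,\dots,d-1\}$ with $d\le n+1$, which renumbering always achieves. The priority of an edge is that of its target.

The *dual* of a game is obtained by exchanging the owners and adding $1$ to all priorities. This exchanges the winners. A *sink* is a node whose only outgoing edge is a loop.

In a *switched game*, every edge is in one of the states *live*, *won* and *lost*. A play that crosses a won or lost edge ends at once, and Even wins or loses accordingly. Such edges can be redirected to two sinks, so Proposition 1 holds for switched games too.

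### 2.2 Approximants and Ranks

Consider a switched game in which some edges are *marked*. Let $W_{-1}=\emptyset$. For $s\ge0$, obtain $\mathcal G_s$ by switching every marked live edge to won if its target lies in $W_{s-1}$, and to lost otherwise. Let $W_s$ be Even's winning region in $\mathcal G_s$. If the marked edges are those of the greatest priority, and this priority is odd, then the $W_s$ are the approximants of the outermost fixpoint in the Walukiewicz formula.

The sets $W_s$ increase strictly until they become constant. We call the game *ranked* if they eventually contain every node. In this case let
$$\mathrm{rank}(v)=\min\{s\mid v\in W_s\},$$
which is less than $n$. For an edge $e=(v,u)$, let $\mathrm{rank}(e)$ be $\mathrm{rank}(u)+1$ if $e$ is marked and $\mathrm{rank}(u)$ otherwise.

An edge is *$s$-safe* if it is won, or if it is live and has rank at most $s$. These are exactly the edges after which Even wins $\mathcal G_s$. Hence
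$$
\mathrm{rank}(v)\le s\iff
\begin{cases}
\text{some edge leaving } v \text{ is } s\text{-safe}, & \text{if } v\in V_{\mathsf{Even}},\\
\text{every edge leaving } v \text{ is } s\text{-safe}, & \text{if } v\in V_{\mathsf{Odd}}.
\end{cases}
\tag{1}
$$
We fix positional winning strategies for both players in every $\mathcal G_s$. Plays from $W_s$ that follow Even's strategy use only $s$-safe edges. Plays from outside $W_s$ that follow Odd's strategy use none.

## 3 Negation in Parity Games

### 3.1 Timed Circuits

It is convenient to read a parity game as a circuit that may contain cycles. Its nodes are then called *gates*, and the successors of a gate are its inputs. Even owns the disjunctions and Odd owns the conjunctions. The constants $\top$ and $\bot$ are sinks won by Even and Odd respectively, and an empty disjunction is $\bot$.

We describe circuits by equations. Subexpressions stand for auxiliary gates of priority $0$.

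**Definition 2.** A *timed circuit* $\mathcal C$ is a parity game in which some gates are designated as *negations*. Each negation has exactly one input and a *timestamp* in $\{0,\dots,T-1\}$.

Let $M$ be a set of gates, which we call *true*, and let $0\le t\le T$. The parity game $\mathcal C[M,t]$ is obtained by turning every negation into a sink. Even wins this sink if the negation is true and its timestamp is less than $t$. Otherwise Odd wins it.

The set $M$ is a *solution* of $\mathcal C$ if the following hold.

- **(S1)** A negation is true iff its input is false.
- **(S2)** $M$ is Even's winning region in $\mathcal C[M,T]$.
- **(S3)** If a negation with timestamp $t$ has a true input, then Even wins $\mathcal C[M,t]$ from this input.

Conditions (S1) and (S2) adapt the stable models of logic programming [10]. Condition (S3) says that a true input can be established using earlier negations only. It resembles local stratification [15], but it is weaker in an important way: it does not restrict how a *false* input is refuted.

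**Example 3.** Let $a=\neg b$ have timestamp $0$ and let $b=\neg a$ have timestamp $1$. Both $\{a\}$ and $\{b\}$ satisfy (S1) and (S2). Only $\{a\}$ satisfies (S3).

### 3.2 Solving Timed Circuits by Parity Games

We let the players exchange roles at a negation, as is usual in game semantics (see [8] for logic programs). As in a refereed game [7], one player defends the truth and the rules have to expose the other. The timestamps decide the plays with infinitely many exchanges.

The game $\mathcal D(\mathcal C)$ has two nodes $(x,+)$ and $(x,-)$ for every gate $x$. At gates other than negations, the positive copy is $\mathcal C$ and the negative copy is its dual. Let $K$ be an even number greater than all priorities of these nodes. For a negation $x$ with input $y$ and timestamp $t$:

- $(x,+)$ has priority $K+2(T-t)$ and the single successor $(y,-)$;
- $(x,-)$ has priority $K+2(T-t)+1$ and the single successor $(y,+)$.

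This game is constructed without any knowledge of a solution.

**Theorem 4.** *If $M$ is a solution of $\mathcal C$, then Even wins $\mathcal D(\mathcal C)$ from $(x,+)$ iff $x\in M$, and from $(x,-)$ iff $x\notin M$.*

*Proof.* Call Even the *prover* in the positive copy and Odd the prover in the negative copy. The other player is the *refuter*. In either copy the prover plays the part that Even has in $\mathcal C$. The priority of a negation favours the player who arrives there as the prover.

Fix a starting node. Let $\mathcal P$ be the prover if its gate is true, and the refuter otherwise. We give a strategy under which $\mathcal P$ is always the prover at a true gate or the refuter at a false gate.

As the refuter, $\mathcal P$ follows Odd's winning strategy in $\mathcal C[M,T]$, which exists by (S2). If the play reaches a negation, then this negation is false. By (S1) its input is true, and $\mathcal P$ becomes the prover there.

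After becoming the prover through a negation with timestamp $t$, $\mathcal P$ follows Even's winning strategy in $\mathcal C[M,t]$, which exists by (S3). If $\mathcal P$ starts as the prover, we take $t=T$ and use (S2). If the play reaches a negation, then this negation is true and has a timestamp less than $t$. Its input is false, and $\mathcal P$ becomes the refuter there.

A play with finitely many negations eventually stays in one copy and follows one of these winning strategies. Hence $\mathcal P$ wins it.

Otherwise, let $t^*$ be the least timestamp seen infinitely often. Whenever $\mathcal P$ arrives at a negation as the refuter, the next negation has a smaller timestamp. So from some point on, $\mathcal P$ arrives at negations with timestamp $t^*$ only as the prover. These visits provide the greatest priority seen infinitely often, and this priority favours $\mathcal P$. ∎

## 4 Computing Ranks from a Winning Region

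Let $L$ be the least positive integer with $2^L\ge(L^2+2)n$, and let $T=2^L$. Then $L=O(\log n)$ and $T=O(n\log^2n)$. A *moment* is a number $t<T$, which we also read as a bit string $t[1]\dots t[L]$ with the most significant bit first.

**Theorem 5.** *Let a ranked switched game with $n$ nodes, $m$ edges and priorities at most $n+1$ be given. A randomised algorithm constructs a parity game of size $O(m\log n+n\log^5n)$, in time linear in this size and with greatest priority $O(n\log^2n)$, that has the following property.*

*With probability at least $1-n^{-3}$, there are moments $\tau_0<\dots<\tau_n$ such that the winners of designated nodes give, for every $v$, all bits of $\tau_{\mathrm{rank}(v)}$ and $\tau_{\mathrm{rank}(v)+1}$ and their complements.*

*The states of the edges affect only the winners of certain sinks. Each of these sinks indicates whether or not a particular edge is in a particular state.*

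We call $\tau_{\mathrm{rank}(v)}$ the *key* of $v$. Once its first $\ell-1$ bits are known, the next bit is $0$ iff the key is at most
$$\theta(v,\ell)=\mathrm{key}(v)[1..\ell-1]\;0\;1^{L-\ell}.$$
By (1), this can be tested by looking at the successors of $v$.

To establish that the bit is $1$, we would like to negate this test with timestamp $\theta(v,\ell)$. However, $\theta(v,\ell)$ is unknown when the circuit is built. We therefore provide a pool of negations for all timestamps, and let the earlier bits of $v$ steer its test to one of them. The pool is a butterfly network with hashed addresses, as in emulations of shared memory [16]. Collisions are overcome by independent repetition, as in Bloom filters [1].

### 4.1 Keys and Hubs

We use $R=\lceil4\log_2n\rceil$ *networks*. For every network $g$ and every node $v$, choose a *label* $\lambda_g(v)\in\{0,1\}^L$ independently and uniformly at random. These are the only random choices.

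A *hub* of *depth* $j$ is a triple $h=(g,j,x)$ with $0\le j\le L$ and $x\in\{0,1\}^L$. Its *prefix* is $x[1..j]$. For $j<L$, its timestamp is
$$\mathrm{ts}(h)=x[1..j]\;0\;1^{L-j-1}.$$
For $j<L$ and a bit $c$, let $h\cdot c$ be the hub $(g,j+1,x')$, where $x'$ is $x$ with bit $j+1$ set to $c$.

Suppose that some nodes have been given keys. The *route* of such a node $v$ in network $g$ is
$$h^g_0(v)=(g,0,\lambda_g(v)),\qquad h^g_j(v)=h^g_{j-1}(v)\cdot\mathrm{key}(v)[j].$$
The route overwrites the label with the key, one bit at a time. Note that $\mathrm{ts}(h^g_{\ell-1}(v))=\theta(v,\ell)$.

When two nodes meet at a hub and want to leave it in different directions, the one with the smaller key prevails. Formally, we define two notions by induction on $j$.

- A node $v$ *reaches depth $j$* in network $g$ if there is no $i<j$ such that $\mathrm{key}(v)[i+1]=1$ and $h^g_i(v)$ is claimed.
- If $v$ reaches depth $j<L$ in $g$ and $\mathrm{key}(v)[j+1]=0$, then $v$ *claims* $h^g_j(v)$.

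The *direction* of a hub of depth less than $L$ is $0$ if it is claimed and $1$ otherwise. Following the directions defines a *path* from every hub down to depth $L$. A node $v$ reaches depth $j$ in $g$ exactly if its route agrees up to depth $j$ with the path from $h^g_0(v)$.

These definitions have the following property.

> **Causality.** Whether a hub $h$ is claimed depends only on the keys and labels of the nodes whose key is at most $\mathrm{ts}(h)$.

This follows by induction on the depth. A node $v$ can claim $h$ only if $\mathrm{key}(v)\le\mathrm{ts}(h)$. Whether it gets that far depends only on hubs of smaller depth with timestamps below $\mathrm{key}(v)$.

A rank that is shared by many nodes may claim many hubs. We therefore leave gaps between the keys. Call a moment $t$ *admissible* if the following holds for every network $g$ and every $j<L$ with $t[j+1]=1$:

> Of the $2^{L-j}$ hubs in network $g$ with depth $j$ and prefix $t[1..j]$, at most a fraction $1/(2L)$ is claimed.

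All these hubs have timestamps below $t$. By causality, the admissibility of $t$ depends only on nodes with keys below $t$.

We can thus define the keys by going through the moments in increasing order. Let $\tau_0,\tau_1,\dots$ be the admissible moments as they are found. On finding $\tau_s$, give this key to all nodes of rank $s$. Note that $\tau_0=0$. This procedure belongs to the analysis only, and the reduction does not carry it out.

Call the labels *good* if every node reaches depth $L$ in at least one network.

**Lemma 6.** *There are at least $n+1$ admissible moments. The labels are good with probability at least $1-n^{-3}$.*

*Proof.* Fix $j<L$. Suppose that, in some network, more than $2^{L-j}/(2L)$ hubs of depth $j$ with prefix $p$ are claimed. They are claimed by distinct nodes whose keys begin with $p0$. This excludes the $2^{L-j-1}$ moments that begin with $p1$, which is fewer than $L$ moments for each of these nodes.

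Different prefixes of length $j$ involve different nodes. So at most $Ln$ moments are excluded at depth $j$, and at most $L^2n$ altogether. At least $2n\ge n+1$ moments remain.

Now let $v$ have rank $s$, and condition on the labels of all nodes of smaller rank. This fixes $\tau_s$ and the directions of all hubs with timestamps below $\tau_s$. The labels of $v$ are still independent and uniform. Hence $h^g_j(v)$ is uniform among the hubs of network $g$ with depth $j$ and prefix $\tau_s[1..j]$.

If $\tau_s[j+1]=1$, then admissibility shows that this hub is claimed with probability at most $1/(2L)$. So $v$ fails to reach depth $L$ in $g$ with probability at most $1/2$, independently for each $g$. The probability that some node fails in all networks is at most $n2^{-R}\le n^{-3}$. ∎

From now on we assume that the labels are good. We write $\mathrm{key}^+(v)=\tau_{\mathrm{rank}(v)+1}$ for nodes and $\mathrm{key}(e)=\tau_{\mathrm{rank}(e)}$ for edges.

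### 4.2 The Circuit

The timed circuit $\mathcal C$ has constants $\mathsf{Won}(e)$ and $\mathsf{Live}(e)$ that give the state of each edge. It also has three kinds of *primary* gates, where $1\le\ell\le L$, $c$ is a bit and $h$ has depth less than $L$.

| Gate | Intended meaning |
|---|---|
| $\mathsf{Key}(v,\ell,c)$ | $\mathrm{key}(v)[\ell]=c$ |
| $\mathsf{Key}^+(v,\ell,c)$ | $\mathrm{key}^+(v)[\ell]=c$ |
| $\mathsf{Dir}(h,c)$ | the direction of $h$ is $c$ |

Apart from the loops at constants, every cycle of the circuit will contain a primary gate. We define $M$ by giving the primary gates their intended values and evaluating all other gates from these. After each group of equations we record the resulting meaning.

**Testing an edge.** Let $e=(v,u)$. We write $\mathsf{Key}(e,\ell,c)$ for $\mathsf{Key}^+(u,\ell,c)$ if $e$ is marked, and for $\mathsf{Key}(u,\ell,c)$ otherwise. Put $\mathsf{Eq}(e,0)=\top$, $\mathsf{Lt}(e,0)=\bot$ and
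$$
\begin{aligned}
\mathsf{Eq}(e,\ell)&=\mathsf{Eq}(e,\ell-1)\wedge\bigvee_c\big(\mathsf{Key}(e,\ell,c)\wedge\mathsf{Key}(v,\ell,c)\big),\\
\mathsf{Lt}(e,\ell)&=\mathsf{Lt}(e,\ell-1)\vee\big(\mathsf{Eq}(e,\ell-1)\wedge\mathsf{Key}(e,\ell,0)\wedge\mathsf{Key}(v,\ell,1)\big),\\
\mathsf{Safe}(e,\ell)&=\mathsf{Won}(e)\vee\big(\mathsf{Live}(e)\wedge\mathsf{Lt}(e,\ell-1)\big)\\
&\qquad\vee\big(\mathsf{Live}(e)\wedge\mathsf{Eq}(e,\ell-1)\wedge\mathsf{Key}(e,\ell,0)\big).
\end{aligned}
$$
The first two gates compare the first $\ell$ bits of $\mathrm{key}(e)$ and $\mathrm{key}(v)$. The third is true iff $e$ is won, or $e$ is live and $\mathrm{key}(e)\le\theta(v,\ell)$. Equivalently, $e$ is $s(v,\ell)$-safe, where
$$s(v,\ell)=\max\{s\le n\mid\tau_s\le\theta(v,\ell)\}.$$

**The next admissible moment.** Admissibility of $t$ is a Boolean function of the directions of hubs with timestamps below $t$. We compute it with one linear-size counting circuit for every network and every prefix. This takes $O(RLT)$ gates and wires for all $t$ together.

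Both $\mathsf{Dir}(h,0)$ and $\mathsf{Dir}(h,1)$ are present. By De Morgan's laws we therefore obtain acyclic circuits without negations for $\mathsf{Adm}(t)$ and its complement $\overline{\mathsf{Adm}}(t)$. They read only hubs with timestamps below $t$. Put $\mathsf{Next}(T-1,\ell,c)=\bot$ and, for $0<t<T$,
$$\mathsf{Next}(t-1,\ell,c)=\big(\mathsf{Adm}(t)\wedge[\,t[\ell]=c\,]\big)\vee\big(\overline{\mathsf{Adm}}(t)\wedge\mathsf{Next}(t,\ell,c)\big),$$
where the bracket is a constant. The gates $\mathsf{Next}(t,\cdot,\cdot)$ give the bits of the first admissible moment after $t$, if there is one.

**Reading from a network.** For a hub $h=(g,j,x)$ and $j<\ell\le2L$, put
$$
\mathsf{Read}(h,\ell,c)=
\begin{cases}
\mathsf{Next}(x,\ell-L,c), & \text{if } j=L,\\
\mathsf{Dir}(h,c), & \text{if } j<L \text{ and } \ell=j+1,\\
\bigvee_b\big(\mathsf{Dir}(h,b)\wedge\mathsf{Read}(h\cdot b,\ell,c)\big), & \text{otherwise.}
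\end{cases}
$$
For $\ell\le L$, this reports the direction in which the path from $h$ moves from depth $\ell-1$ to depth $\ell$. For $\ell>L$, it reports bit $\ell-L$ of the first admissible moment after the moment at which the path ends.

Put $\mathsf{On}(g,v,0)=\top$ and, for $1\le\ell\le L$,
$$\mathsf{On}(g,v,\ell)=\mathsf{On}(g,v,\ell-1)\wedge\bigvee_c\big(\mathsf{Key}(v,\ell,c)\wedge\mathsf{Read}(h^g_0(v),\ell,c)\big).$$
This is true iff $v$ reaches depth $\ell$ in $g$.

**Writing to a network.** For a hub $h=(g,j,x)$ and $j<\ell\le L$, put
$$
\mathsf{Claim}(h,\ell)=
\begin{cases}
\displaystyle\bigvee_{v:\ h^g_0(v)=h}\big(\mathsf{On}(g,v,\ell-1)\wedge\mathsf{Key}(v,\ell,0)\big), & \text{if } j=0,\\[3ex]
\displaystyle\bigvee_{(h',b):\ h'\cdot b=h}\big(\mathsf{Claim}(h',\ell)\wedge\mathsf{Dir}(h',b)\big), & \text{if } j>0.
\end{cases}
$$
The second disjunction has two terms. The gate is true iff some node passes through $h$ and claims a hub of depth $\ell-1$ in network $g$.

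**The primary gates.** Below, $e$ ranges over the edges leaving $v$, $g$ ranges over the networks, and $j$ is the depth of $h$.
$$
\begin{aligned}
\mathsf{Key}(v,\ell,0)&=\begin{cases}\bigvee_e\mathsf{Safe}(e,\ell), & \text{if } v\in V_{\mathsf{Even}},\\ \bigwedge_e\mathsf{Safe}(e,\ell), & \text{if } v\in V_{\mathsf{Odd}},\end{cases}\\
\mathsf{Key}(v,\ell,1)&=\bigvee_g\big(\mathsf{On}(g,v,\ell-1)\wedge\mathsf{Read}(h^g_0(v),\ell,1)\big),\\
\mathsf{Key}^+(v,\ell,c)&=\bigvee_g\big(\mathsf{On}(g,v,L)\wedge\mathsf{Read}(h^g_0(v),L+\ell,c)\big),\\
\mathsf{Dir}(h,0)&=\mathsf{Claim}(h,j+1),\\
\mathsf{Dir}(h,1)&=\neg\,\mathsf{Dir}(h,0)\qquad\text{with timestamp }\mathrm{ts}(h).
\end{aligned}
$$
The gates $\mathsf{Dir}(h,1)$ are the only negations. The gate $\mathsf{Key}(v,\ell,0)$ has priority $\Omega(v)$. The $\mathsf{Key}^+$ gates have the least odd priority above all values of $\Omega$. All other non-constant gates have priority $0$.

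Only the first hub of each route occurs in these equations. The circuit can therefore be built from the game and the labels, without knowing any rank or key. Its size is
$$O(mL+RL^2T)=O(m\log n+n\log^5n).$$

### 4.3 Correctness

We first check that $M$ satisfies the equations of the primary gates.

- For $\mathsf{Key}(v,\ell,0)$, this is (1) with $s=s(v,\ell)$.
- For $\mathsf{Key}(v,\ell,1)$, suppose first that the bit is $0$. Then $v$ claims $h^g_{\ell-1}(v)$ in every network in which it reaches depth $\ell-1$, so all disjuncts are false. If the bit is $1$, then a network in which $v$ reaches depth $L$ provides a true disjunct.
- For $\mathsf{Key}^+(v,\ell,c)$, there is a network in which $v$ reaches depth $L$. In every such network the path ends at $\mathrm{key}(v)$, and the next admissible moment is $\mathrm{key}^+(v)$.
- For the $\mathsf{Dir}$ gates, this is the definition of directions.

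In particular, (S1) holds. We now show that the cycles of the circuit support no false gate.

**Lemma 7.** *Odd wins $\mathcal C[M,T]$ from every false gate.*

*Proof.* Since $M$ satisfies all equations, Odd can keep the play among false gates. We restrict his choices in two places.

- At a false gate $\mathsf{Key}(v,\ell,0)$ with $v\in V_{\mathsf{Odd}}$, he moves to $\mathsf{Safe}(e,\ell)$, where $e$ is the edge chosen by his winning strategy in $\mathcal G_{s(v,\ell)}$. This gate is false.
- At the last conjunction in $\mathsf{Safe}(e,\ell)$, he moves to $\mathsf{Key}(e,\ell,0)$ only if the other two conjuncts are true.

Odd wins if the play reaches a sink, because that sink is false. He also wins if it visits $\mathsf{Key}^+$ gates infinitely often. Assume that neither happens.

Assign *levels* as follows. A $\mathsf{Dir}$ gate of depth $j$ has level $j+1$. The $\mathsf{Next}$ gates and the admissibility circuits have level $L+1$. Every other named gate with a parameter $\ell$ has level $\ell$, and auxiliary gates have the level of their equation. Only the equation for $\mathsf{Key}^+$ refers to a higher level. The play therefore eventually stays on one level $\ell$. It visits primary gates infinitely often.

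Without leaving this level or visiting a $\mathsf{Key}^+$ gate, the play can continue from a primary gate only as follows.

- From $\mathsf{Key}(v,\ell,1)$, it passes through $\mathsf{Read}$ gates to a sink $\mathsf{Dir}(h,1)$. We have excluded this.
- From $\mathsf{Dir}(h,0)$, it passes through $\mathsf{Claim}$ gates to some $\mathsf{Key}(v,\ell,0)$.
- From $\mathsf{Key}(v,\ell,0)$, it passes through $\mathsf{Safe}(e,\ell)$ to $\mathsf{Key}(u,\ell,0)$, for an unmarked edge $e=(v,u)$.

Eventually only steps of the last kind occur. By the second restriction, each of their edges is live and joins nodes whose keys agree on the first $\ell-1$ bits. So $s(v,\ell)$ has a constant value $s$.

By the first restriction, these edges form a play of $\mathcal G_s$ that starts outside $W_s$ and follows Odd's winning strategy. The play in the circuit has the same priorities, interleaved with zeros. Hence Odd wins it. ∎

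It remains to show that true gates can be established early enough. Call a gate *available at $t$* if Even wins $\mathcal C[M,t]$ from it. A gate that is available at $t$ remains available later. A disjunction with an available input is available, and so is a conjunction all of whose inputs are available. Consequently, a true output of an acyclic subcircuit without negations is available as soon as all true inputs of that subcircuit are.

**Lemma 8.** *Let $t$ be a moment and $1\le\ell\le L$.*

*(a) If $\mathrm{key}^+(v)=t$, then $\mathsf{Key}^+(v,\ell,t[\ell])$ is available at $t$.*

*(b) If $\mathrm{key}(v)=t$, then $\mathsf{Key}(v,\ell,t[\ell])$ is available at $t$. For every network $g$ in which $v$ reaches depth $\ell$, so are $\mathsf{On}(g,v,\ell)$ and $\mathsf{Dir}(h^g_{\ell-1}(v),t[\ell])$.*

*Proof.* We use induction on $t$. Throughout, "available" means available at $t$. We begin with two observations.

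(i) *The true $\mathsf{Dir}$ gate of every hub $h$ with $\mathrm{ts}(h)<t$ is available.* If $h$ is not claimed, this gate is a true negation with a timestamp below $t$. Otherwise $h$ is claimed by a node whose key is at most $\mathrm{ts}(h)$, and (b) applies to that node by induction.

(ii) *Suppose that $v$ reaches depth $j$ in $g$, and that the true $\mathsf{Dir}$ gates of $h^g_0(v),\dots,h^g_{j-1}(v)$ are available. Then, for $\ell'>j$, availability passes from $\mathsf{Claim}(h^g_0(v),\ell')$ to $\mathsf{Claim}(h^g_j(v),\ell')$, and from $\mathsf{Read}(h^g_j(v),\ell',c)$ to $\mathsf{Read}(h^g_0(v),\ell',c)$, whenever these gates exist.* This follows by applying their equations along the route.

For (a), note that $t$ is the first admissible moment after $\mathrm{key}(v)$. By (i), the true admissibility gates of all moments up to $t$ are available. Hence so is $\mathsf{Next}(\mathrm{key}(v),\ell,t[\ell])$. Choose a network $g$ in which $v$ reaches depth $L$. Since $\mathrm{key}(v)<t$, the induction hypothesis makes $\mathsf{On}(g,v,L)$ and the true $\mathsf{Dir}$ gates along the route available. By (ii), $\mathsf{Read}(h^g_0(v),L+\ell,t[\ell])$ is available. This proves (a).

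For (b), let $t=\tau_s$. We treat all nodes of rank $s$ together, by an inner induction on $\ell$.

*Suppose that $t[\ell]=0$.* At the gates $\mathsf{Key}(v,\ell,0)$ of these nodes, Even follows her winning strategy in $\mathcal G_s$. Whoever owns $v$, the chosen edge $e=(v,u)$ is then $s$-safe. Since $t\le\theta(v,\ell)$, the gate $\mathsf{Safe}(e,\ell)$ is true.

If $e$ is won, Even moves to $\mathsf{Won}(e)$ and wins. Otherwise $e$ is live and $\mathrm{key}(e)\le t$. By (a) and the two induction hypotheses, the true gates for the first $\ell-1$ bits of $\mathrm{key}(e)$ and $\mathrm{key}(v)$ are available. Hence so are the true gates among $\mathsf{Eq}(e,\ell-1)$ and $\mathsf{Lt}(e,\ell-1)$. There are two cases.

- If $e$ is marked or $\mathrm{key}(u)<t$, then the true gate for bit $\ell$ of $\mathrm{key}(e)$ is available too. So $\mathsf{Safe}(e,\ell)$ is available, and Even wins.
- Otherwise $e$ is unmarked and $u$ has rank $s$. Even chooses the last conjunction of $\mathsf{Safe}(e,\ell)$. Its first two conjuncts are available, so Odd loses unless he moves to $\mathsf{Key}(u,\ell,0)$.

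If the second case repeats forever, the edges form a play of $\mathcal G_s$ that follows Even's winning strategy. She then wins the play in the circuit as well. Thus $\mathsf{Key}(v,\ell,0)$ is available for all $v$ of rank $s$.

If $v$ reaches depth $\ell$ in $g$, it follows that $\mathsf{Claim}(h^g_0(v),\ell)$ is available. By (ii), so is $\mathsf{Dir}(h^g_{\ell-1}(v),0)$.

*Suppose that $t[\ell]=1$.* If $v$ reaches depth $\ell$ in $g$, then $h^g_{\ell-1}(v)$ is not claimed, and its timestamp $\theta(v,\ell)$ is less than $t$. So $\mathsf{Dir}(h^g_{\ell-1}(v),1)$ is available. By (ii), so is $\mathsf{Read}(h^g_0(v),\ell,1)$. Such a network exists because the labels are good. Hence $\mathsf{Key}(v,\ell,1)$ is available.

For either value of $t[\ell]$, observation (ii) makes $\mathsf{Read}(h^g_0(v),\ell,t[\ell])$ available in every network in which $v$ reaches depth $\ell$. Hence $\mathsf{On}(g,v,\ell)$ is available there, which completes the induction. ∎

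*Proof of Theorem 5.* The algorithm chooses the labels and outputs $\mathcal D(\mathcal C)$, taking $K$ as small as possible. This game has the stated size, and its priorities are $O(n+T)$. The edge states occur only in the two copies of the constants $\mathsf{Won}(e)$ and $\mathsf{Live}(e)$.

By Lemma 6, the labels are good with probability at least $1-n^{-3}$. We show that $M$ is then a solution. Condition (S1) has been checked.

If $\mathsf{Dir}(h,0)$ is true, then $h$ is claimed by a node whose key is at most $\mathrm{ts}(h)$. By Lemma 8(b), this gate is available at $\mathrm{ts}(h)$. This is (S3).

All true primary gates are available at $T$: the negations by definition and the others by Lemma 8. Hence all true gates are available at $T$. Together with Lemma 7, this gives (S2).

By Theorem 4, the winners of the positive copies of the $\mathsf{Key}$ and $\mathsf{Key}^+$ gates give the required bits. ∎

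## 5 Computing Winning Strategies from a Winning Region

### 5.1 Deciding the Edges

The passage from ranks to strategies is a version of the classical argument with signatures or progress measures [6, 12, 17]. We give it in the form that the reduction needs.

Turn $\mathcal G$ into a switched game as follows. An edge $(v,u)$ is won if $v\notin W_{\mathsf{Even}}$. Otherwise it is live if $u\in W_{\mathsf{Even}}$ and lost if not. Now carry out one *round* for each priority $p$, in decreasing order.

- If $p$ is even, switch every live edge of priority $p$ to won.
- If $p$ is odd, mark exactly the edges of priority $p$ and determine the ranks. Then treat every live edge $e=(v,u)$ according to the following table.

| | $\mathrm{rank}(e)<\mathrm{rank}(v)$ | $\mathrm{rank}(e)=\mathrm{rank}(v)$ | $\mathrm{rank}(e)>\mathrm{rank}(v)$ |
|---|---|---|---|
| $e$ marked | won | won | lost |
| $e$ unmarked | won | stays live | lost |

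**Lemma 9.** *The game is ranked in every odd round. After the last round, every node of $V_{\mathsf{Even}}\cap W_{\mathsf{Even}}$ has a won outgoing edge. Any choice of such edges is a positional strategy that wins $\mathcal G$ from all of $W_{\mathsf{Even}}$.*

*Proof.* We maintain the invariant that, before round $p$, all live edges have priority at most $p$ and Even wins the switched game from every node. It holds initially and is clearly preserved by even rounds.

Let $p$ be odd, and suppose that $W_s=W_{s-1}\ne V$. Let Odd use his strategy for $\mathcal G_s$ in the current switched game, starting outside $W_s$. The play crosses no won edge, and its live edges never lead into $W_s$. If it crosses infinitely many marked edges, its greatest recurring priority is $p$. Otherwise it ends in a lost edge or has a suffix that follows Odd's winning strategy in $\mathcal G_s$. Odd wins in all cases, contradicting the invariant. So the game is ranked.

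After the round, Even wins from a node of rank $s$ by following her strategy for $\mathcal G_s$. Every $s$-safe edge from such a node is now won, or is an unmarked live edge to another node of rank $s$. The invariant is therefore preserved.

After the last round no edge is live. Hence every node of Even has a won edge, and all edges from nodes of Odd are won. A won edge that starts in $W_{\mathsf{Even}}$ was initially live, so it also ends in $W_{\mathsf{Even}}$.

Consider a play of $\mathcal G$ from $W_{\mathsf{Even}}$ along won edges. Among the edges that it uses infinitely often, let $p$ be the greatest round in which one was switched. All these edges were live before round $p$, so they have priority at most $p$.

Suppose that $p$ is odd. None of these edges was lost in round $p$, so the rank from that round never increases along them. It strictly decreases along those that were switched in round $p$. This cannot happen infinitely often.

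Hence $p$ is even. An edge switched in round $p$ then has priority $p$, and Even wins the play. ∎

### 5.2 The Reduction

**Theorem 10.** *Let $\mathcal G$ be a parity game with $n\ge2$ nodes, $m$ edges and priorities in $\{0,\dots,d-1\}$, where $d\le n+1$. A randomised algorithm constructs a parity game $\mathcal H$ of size*
$$O\big(d\,(m\log n+n\log^5n)\big)$$
*with $O(n\log^2n)$ priorities, in time linear in this size. The game $\mathcal H$ contains a copy of $\mathcal G$ with unchanged winners, and a node $z_e$ for every edge $e$ of $\mathcal G$.*

*Call $e$ selected if Even wins $\mathcal H$ from $z_e$. With probability at least $1-1/n$, the following holds for both players $\mathcal P$. Every node of $V_{\mathcal P}\cap W_{\mathcal P}$ has a selected outgoing edge, and any choice of such edges is a positional strategy that wins from all of $W_{\mathcal P}$.*

*Proof.* We build $\mathcal H$ in layers. Edges may lead from a layer into earlier layers, but never back. Adding a layer thus changes no earlier winner. Moreover, a sink in a new layer can be replaced by an edge to an earlier node with the same winner, without changing any winner.

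Say that a bit is *represented* if there are two designated nodes, one won by Even iff the bit is $1$ and the other iff it is $0$. By De Morgan's laws, the outputs of an acyclic Boolean circuit on represented bits can be represented by a layer of proportional size.

The first layer consists of $\mathcal G$ and its dual. It represents membership in $W_{\mathsf{Even}}$. A layer of size $O(m)$ then represents the initial edge states of Section 5.1. Every even round takes another layer of size $O(m)$.

For an odd round, add the game of Theorem 5 with fresh random labels. Its construction needs the current edge states only at certain sinks. We replace these sinks by edges to the nodes that represent the states. If the construction succeeds, the keys of all nodes and edges are represented. Keys are ordered in the same way as ranks. So comparators of total size $O(m\log n)$ represent the edge states after the round.

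For an edge $e$ leaving a node of Even, let $z_e$ be the node that represents "$e$ is won after the last round". For the other edges, obtain $z_e$ from the same construction applied to the dual of $\mathcal G$.

The two constructions have $d$ odd rounds together, which gives the size bound. All layers use the same range of priorities. If the earlier rounds have succeeded, then the next one fails with probability at most $n^{-3}$. The total failure probability is at most $(n+1)n^{-3}\le1/n$. If no round fails, Lemma 9 applies to both players. ∎

When the solver takes superlinear time, it is better to hand it the layers one at a time.

**Corollary 11.** *Suppose that the winning regions of all parity games of size at most $N$, with any number of priorities, can be computed in time $f(N)\ge N$. Then positional winning strategies for both players can be computed without error in expected time $O(d\cdot f(N))$, for some $N=O(m\log n+n\log^5n)$.*

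*Proof.* One run of the solver gives the regions of $\mathcal G$, and one run for each odd round gives the keys. To check a candidate strategy, delete the edges that it rejects and test whether its player keeps the whole winning region. Repeat everything if there is no candidate or a check fails. Each attempt succeeds with probability at least $1/2$. ∎

## 6 Lower Bounds and Limitations

### 6.1 Formulas on the Original Game

One might hope to avoid the new arena and instead evaluate a better formula on $\mathcal G$ itself. Carayol and Löding [3] showed that winning strategies on the infinite binary tree need not be definable in monadic second-order logic. There is a simple quantitative counterpart for the $\mu$-calculus on finite games.

Suppose that every node of Even has two successors, distinguished by propositions *left* and *right*. A closed formula $\psi$ then *defines* the strategy that moves left exactly where $\psi$ holds. Call the members of its Fischer–Ladner closure that begin with $\Diamond$ or $\Box$ its *modal formulas*.

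**Proposition 12.** *For every $k\ge2$ there is a game with $7k-5$ nodes and priorities $0$ and $1$, won by Even everywhere, with the following property. Every $\mu$-calculus formula over owners, priorities, left and right that defines a strategy winning everywhere has at least $k-1$ modal formulas.*

*Proof.* Odd owns nodes $a_1,\dots,a_k$ of priority $1$. All other nodes have priority $0$. Even owns exactly the nodes $c_i$ and $c'_i$ for $1\le i<k$. The successors of $a_i$ are a common sink and all $c_j,c'_j$ with $j<i$.

Each node of Even has its own left and right successor. Those of $c_i$ lead on to $a_i$ and $a_{i+1}$ respectively. Those of $c'_i$ lead on to $a_{i+1}$ and $a_i$. Even wins everywhere by always heading for $a_i$.

The successor sets of $a_1,\dots,a_k$ increase. Hence every modal formula changes its truth value at most once along this sequence. If $\psi$ has fewer than $k-1$ modal formulas, then some $a_i$ and $a_{i+1}$ agree on all of them.

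The propositions and modal formulas that hold at a node determine the truth of all formulas in the closure there. This is because the model checking game does not leave the node before it reaches a modal formula. So $a_i$ and $a_{i+1}$ agree on the whole closure. The same then holds for the two left successors of $c_i$ and $c'_i$, for their two right successors, and finally for $c_i$ and $c'_i$ themselves.

The defined strategy therefore takes the same side at $c_i$ and $c'_i$. At one of them it heads for $a_{i+1}$, from where Odd can return. This cycle has greatest priority $1$, so Even loses it. ∎

The usual model checking game for such a formula is $\Omega(n)$ times as large as the original game. For the same games, the construction of Theorem 10 is larger only by a polylogarithmic factor.

### 6.2 What Remains Open

Theorem 10 compares two problems. It is not meant to speed up solvers that already produce strategies, and it leaves three questions.

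First, $\mathcal H$ has many priorities even if $\mathcal G$ has few. The theorem therefore gives nothing for solvers that are efficient only on games with few priorities, such as plain fixpoint iteration. We do not know whether the additional priorities are necessary.

Second, the priorities of $\mathcal G$ are treated one after the other. The saving over a factor of $n$ is polynomial when $d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, but it disappears when $d$ is of order $n$. It is open whether polylogarithmic overhead is possible for all $d$.

Third, randomness is used only to choose the labels in Section 4.1. A deterministic reduction of the same size would follow from a comparably small deterministic network in which no node is obstructed by nodes with greater keys and every node gets through.
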